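# A Short Proof of the Iteration Bound for Primal-Dual Interior-Point Algorithms Based on Eligible Kernel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, El Ghami and Roos bounded the number of iterations of the primal-dual interior-point method for linear optimization that is determined by an eligible kernel function. Their bound assumes a power-type inequality for the kernel function. We give a short proof of this bound, with the same hypotheses, step size and constant. The number of barrier updates is rounded up, which is necessary only when $\log\frac n\varepsilon<2$. The proof rests on three inequalities in one real variable, each of which is summed over the coordinates. We also recover their large- and small-update orders of complexity for seven specific kernel functions, for thresholds $\tau\ge1$ and update parameters bounded away from 1. This part uses only two of the four eligibility conditions.

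**Keywords:** Linear optimization, interior-point method, kernel function, large-update method, polynomial complexity.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Primal-dual interior-point methods (IPMs) for linear optimization (LO) alternate between reducing a barrier parameter and returning to a neighborhood of the central path. With the logarithmic barrier function, the classical iteration bounds are $O(\sqrt n\log\frac n\varepsilon)$ for small updates of the parameter and $O(n\log\frac n\varepsilon)$ for large updates [8]. Peng, Roos and Terlaky [5, 7] lowered the second bound to $O(\sqrt n\,\log n\,\log\frac n\varepsilon)$ by changing the barrier function.

Bai, El Ghami and Roos [2] then treated a whole class of barrier functions, namely those generated by *eligible* kernel functions. Their main result is the general iteration bound [2, (36)], valid under the inequality [2, (35)]. Lesaja and Roos [3] extended the theory to $P_*(\kappa)$ linear complementarity problems. Simplified analyses exist for particular kernel functions and families [1, 5], but we know of no shorter proof for the whole class.

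The proof in [2] needs three estimates. We keep their statements and replace their proofs.

- *Growth of the barrier function after an update.* In [2] this is a constrained maximization problem in $n$ variables, with a preparatory lemma. Here we locate the maximum of one univariate function.
- *Decrease during a step.* In [2] this takes Lemmas 4.1–4.5 and A.3, which pass through a second step size and a majorizing function. Here one tangent inequality shows that the step stays where the curvature is at most the reciprocal of the step size. Taylor's formula does the rest.
- *Size of the gradient.* In [2] this uses Lemmas 2.5, 2.6 and 4.8, a constrained minimization problem, and a further minimization over the number of coordinates different from 1. Here it is one application of Rolle's theorem.

Several ingredients are borrowed. The use of exponential convexity and the counting argument of Lemma 5.1 are due to Peng, Roos and Terlaky [6, 7]. The step size, the quotient $\psi'(\beta t)/\psi'(t)$ in Section 3 and the monotonicity computation in Theorem 5.2 come from [2]. For $t>1$, inequality (7) below is an integrated form of [2, Remark 4.11]; see also [7, p. 37]. In [2] that remark is a by-product of the gradient estimate. We extend it to all $t>0$ and obtain the estimate from it. The general devices are standard: the supporting-line proof of Jensen's inequality, the monotone form of l'Hôpital's rule, and the descent lemma for gradient methods [4]. No result of these works is assumed in our proofs.

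Section 2 fixes the setting. Sections 3 and 4 prove the three estimates, and Section 5 derives the main theorem. Section 6 treats the seven kernel functions of [2], and Section 7 concludes.

Products, quotients and square roots of vectors are taken coordinatewise. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminaries

### 2.1 The problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

As in [2], we assume that a feasible triple with $x=s=\mathbf e$ is given. To a feasible triple with $x,s>0$ and a parameter $\mu>0$ we associate the vector $v=\sqrt{xs/\mu}$. The central path is described by $v=\mathbf e$.

### 2.2 Kernel functions

A *kernel function* is a three times differentiable function $\psi:(0,\infty)\to[0,\infty)$ with

$$\psi(1)=\psi'(1)=0,\qquad \psi''>0,\qquad \lim_{t\downarrow0}\psi(t)=\lim_{t\to\infty}\psi(t)=\infty .$$

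It is *eligible* if it satisfies the following conditions, which are (14-a), (14-c), (14-d) and (14-e) in [2]:

$$t\psi''(t)+\psi'(t)>0,\qquad t<1,\tag{C1}$$

$$\psi'''(t)<0,\qquad t>0,\tag{C2}$$

$$2\psi''(t)^2-\psi'(t)\psi'''(t)>0,\qquad t<1,\tag{C3}$$

$$\psi''(t)\psi'(\beta t)-\beta\psi'(t)\psi''(\beta t)>0,\qquad t>1,\ \beta>1.\tag{C4}$$

The inequality in (C1) is automatic for $t\ge1$. So (C1) makes $\xi\mapsto\psi(\exp\xi)$ convex, and hence

$$\psi(\sqrt{t_1t_2})\le\tfrac12\big(\psi(t_1)+\psi(t_2)\big),\qquad t_1,t_2>0.\tag{1}$$

Let $\varrho:[0,\infty)\to[1,\infty)$ be the inverse of $\psi$ on $[1,\infty)$. Let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The latter is defined on all of $[0,\infty)$ because $\psi$, and hence $\psi'$, is unbounded near 0. The function $\varrho$ increases and $\rho$ decreases. We put

$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma(v)=\|\nabla\Psi(v)\|,\qquad D(\sigma)=\frac{\sigma^2}{4\psi''(\rho(\sigma))}.$$

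In the notation of [2], $\sigma(v)=2\delta(v)$.

### 2.3 The algorithm

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2}$$

Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then (2) says that $d_x$ and $d_s$ are the components of $-\nabla\Psi(v)$ in the null space and the row space of $A\operatorname{diag}(x/v)$. Thus the direction exists and is unique, and

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma(v)^2.\tag{3}$$

A step of size $\alpha$ preserves the equality constraints and gives

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+^2=(v+\alpha d_x)(v+\alpha d_s).\tag{4}$$

We always use the default step size of [2], namely $\alpha=1/\psi''(\rho(\sigma(v)))$.

The algorithm has parameters $\tau>0$, $0<\theta<1$ and $0<\varepsilon<n$. In its description, $v$ always refers to the current $x$, $s$ and $\mu$.

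```
x := e;  s := e;  μ := 1
while nμ ≥ ε do                                (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                          (inner iteration)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

From now on $\beta=1/\sqrt{1-\theta}$, so that an update of $\mu$ replaces $v$ by $\beta v$.

## 3 Growth after a barrier update

**Theorem 3.1** (cf. [2, Theorem 3.2]) *Let the kernel function satisfy (C4). If $\Psi(v)\le\tau$, then*

$$\Psi(\beta v)\le L:=n\,\psi\big(\beta\varrho(\tau/n)\big).\tag{5}$$

**Proof:** Put $r=\varrho(\tau/n)>1$ and $\lambda=\beta\psi'(\beta r)/\psi'(r)\ge\beta$. We claim that

$$G(t)=\psi(\beta t)-\lambda\psi(t)$$

is maximal at $t=r$. For $t\le1$ we have $\psi'(t)\le0$, so $G'(t)\ge\beta(\psi'(\beta t)-\psi'(t))>0$. For $t>1$,

$$G'(t)=\beta\psi'(t)\left(\frac{\psi'(\beta t)}{\psi'(t)}-\frac{\psi'(\beta r)}{\psi'(r)}\right).$$

Condition (C4) says that $\psi'(\beta t)/\psi'(t)$ has a negative derivative. So $G'$ is positive on $(1,r)$ and negative on $(r,\infty)$, which proves the claim. Summing $G(v_i)\le G(r)$ over $i$ gives $\Psi(\beta v)\le L+\lambda(\Psi(v)-\tau)\le L$. □

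## 4 Progress in an inner iteration

### 4.1 The default step

**Theorem 4.1** (cf. [2, Theorem 4.6]) *Let the kernel function satisfy (C1) and (C2). The default step gives $x_+,s_+>0$ and*

$$\Psi(v_+)\le\Psi(v)-D(\sigma(v)).$$

**Proof:** Write $\sigma=\sigma(v)$ and $t=\rho(\sigma)$, so that $\psi'(t)=-2\sigma$ and $\psi''(t)=1/\alpha$. By (C2), $\psi'$ is concave and lies below its tangent at $t$. Hence, for each $i$,

$$-\sigma\le\psi'(v_i)\le-2\sigma+\frac{v_i-t}{\alpha},\qquad\text{that is,}\qquad v_i\ge t+\alpha\sigma.\tag{6}$$

Let $d$ be $d_x$ or $d_s$. By (3) we have $|d_i|\le\sigma$, so both $v_i$ and $v_i+\alpha d_i$ lie in $[t,\infty)$. In particular $x_+,s_+>0$, by (4). On $[t,\infty)$ we have $\psi''\le1/\alpha$, so Taylor's formula gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac\alpha2\|d\|^2 .$$

Average this over $d=d_x$ and $d=d_s$. By (4), (1) and (3),

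$$\Psi(v_+)\le\Psi(v)-\tfrac\alpha2\sigma^2+\tfrac\alpha4\sigma^2=\Psi(v)-D(\sigma).\qquad\square$$

### 4.2 A lower bound for the gradient

**Theorem 4.2** (cf. [2, Theorem 4.9]) *Let the kernel function satisfy (C2). For every $T>1$,*

$$\psi'(t)^2\ge\frac{\psi'(T)^2}{\psi(T)}\,\psi(t),\qquad 0<t\le T.\tag{7}$$

*Consequently $\sigma(v)\ge\psi'(\varrho(\Psi(v)))$ for all $v>0$.*

**Proof:** Put $\lambda=\psi'(T)^2/\psi(T)$ and $F=(\psi')^2-\lambda\psi$. Then

$$F(1)=F(T)=0,\qquad F'=\psi'\cdot(2\psi''-\lambda).$$

By Rolle's theorem, the decreasing function $2\psi''-\lambda$ vanishes at some $\xi\in(1,T)$. So $F$ decreases on $(0,1]$, increases on $[1,\xi]$ and decreases on $[\xi,T]$. Thus $F\ge0$ on $(0,T]$, which is (7).

The last assertion is trivial for $v=\mathbf e$. Otherwise take $T=\varrho(\Psi(v))>1$. Since $\psi(v_i)\le\Psi(v)=\psi(T)$, every $v_i$ is at most $T$. Summing (7) over $t=v_i$ gives $\sigma(v)^2\ge\psi'(T)^2$. □

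## 5 The iteration bound

Let $N$ be the number of outer iterations. Since $1-\theta<\exp(-\theta)$, we have $N\le\lceil\frac1\theta\log\frac n\varepsilon\rceil$. We state the counting argument separately because Section 6 uses it again.

**Lemma 5.1** *Let the kernel function satisfy (C1) and (C2), and let $B,\kappa>0$ and $0<\gamma\le1$. Suppose that*

*(i) $\Psi(v)\le\tau$ implies $\Psi(\beta v)\le B$;*

*(ii) $\tau<\Psi(v)\le B$ implies $D(\sigma(v))\ge\kappa\Psi(v)^{1-\gamma}$.*

*Then the algorithm performs at most $NB^\gamma/(\kappa\gamma)$ inner iterations.*

**Proof:** Each outer iteration starts with $\Psi(v)\le\tau$. Let $\Psi_0\le B$ be the value of $\Psi(v)$ after the update of $\mu$, and let $\Psi_k$ be its value $k$ inner iterations later. As long as $\Psi_k>\tau$, Theorem 4.1 and (ii) give $\Psi_{k+1}\le\Psi_k-\kappa\Psi_k^{1-\gamma}\le B$. By concavity of $w\mapsto w^\gamma$,

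$$0\le\Psi_{k+1}^\gamma\le\Psi_k^\gamma+\gamma\Psi_k^{\gamma-1}(\Psi_{k+1}-\Psi_k)\le\Psi_k^\gamma-\kappa\gamma .$$

This can happen at most $B^\gamma/(\kappa\gamma)$ times. □

We arrive at the main theorem. Its hypothesis (8) is [2, (35)], and its conclusion is [2, (36)].

**Theorem 5.2** *Let $\psi$ be eligible and let $L$ be as in (5). Suppose that $\kappa>0$ and $0<\gamma\le1$ satisfy*

$$\frac{\psi'(\varrho(w))^2}{4\psi''\big(\rho(\psi'(\varrho(w)))\big)}\ge\kappa w^{1-\gamma},\qquad \tau<w\le L.\tag{8}$$

*Then the algorithm keeps $x,s>0$ and stops after at most*

$$\frac1{\kappa\gamma}\left(n\psi\left(\frac{\varrho(\tau/n)}{\sqrt{1-\theta}}\right)\right)^{\gamma}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil$$

*inner iterations.*

**Proof:** With $t=\rho(\sigma)$ we have $16D(\sigma)=\psi'(t)^2/\psi''(t)$. The derivative of this quotient with respect to $t$ is

$$\frac{\psi'(t)\big(2\psi''(t)^2-\psi'(t)\psi'''(t)\big)}{\psi''(t)^2},$$

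which is negative for $t<1$ by (C3). Since $\rho$ decreases, $D$ increases. The left side of (8) is $D(\psi'(\varrho(w)))$, so Theorem 4.2 and (8) give (ii) of Lemma 5.1 with $B=L$. Theorem 3.1 gives (i). □

**Remark 5.3** In [2] the last factor is written without rounding. That form holds whenever $\ell=\log\frac n\varepsilon\ge2$. Indeed, comparing power series gives $-\log(1-\theta)\ge\theta/(1-\theta/2)$, so

$$N\le1+\frac{\ell}{-\log(1-\theta)}\le1+\frac\ell\theta-\frac\ell2\le\frac\ell\theta .$$

It cannot hold for all $\varepsilon<n$. It tends to 0 as $\varepsilon\uparrow n$, whereas at least one inner iteration is performed if $n\psi(\beta)>\tau$.

## 6 The seven kernel functions

### 6.1 The functions and their growth

Table 1 lists the kernel functions of [2]. There $q>1$ and $E=\exp(\frac1t-1)$. The functions $\psi_1(t)=\frac{t^2-1}2-\log t$ and $\psi_2(t)=\frac12(t-\frac1t)^2$ have the derivatives shown in row 3, with $q=1$ and $q=3$ respectively. We treat them as these cases.

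| $i$ | $\psi_i(t)$ | $\psi_i'(t)$ | $\psi_i''(t)$ | $t\psi_i''(t)+\psi_i'(t)$ |
|---|---|---|---|---|
| 3 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $t-t^{-q}$ | $1+qt^{-q-1}$ | $2t+(q-1)t^{-q}$ |
| 4 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $t-1-\frac{t^{-q}-1}q$ | $1+t^{-q-1}$ | $2t+\frac{q-1}q(t^{-q}-1)$ |
| 5 | $\frac{t^2-1}2+E-1$ | $t-t^{-2}E$ | $1+(t^{-4}+2t^{-3})E$ | $2t+\frac{1+t}{t^3}E$ |
| 6 | $\frac{t^2-1}2-\int_1^t\exp(\frac1\xi-1)\,d\xi$ | $t-E$ | $1+t^{-2}E$ | $2t+\frac{1-t}tE$ |
| 7 | $t-1+\frac{t^{1-q}-1}{q-1}$ | $1-t^{-q}$ | $qt^{-q-1}$ | $1+(q-1)t^{-q}$ |

*Table 1: The kernel functions and their derivatives.*

Conditions (C1) and (C2) are visible in the last two columns. We apply Lemma 5.1 directly, so (C3) and (C4) need not be checked. The following lemma supplies $B$.

**Lemma 6.1** *Let the kernel function satisfy (C2). If $\Psi(v)\le\tau$, then*

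$$\Psi(\beta v)\le M:=\Big(\beta\sqrt\tau+\sqrt{n\psi(\beta)}\Big)^2 .$$

**Proof:** By the triangle inequality in $\mathbb R^n$, it suffices to show that

$$\sqrt{\psi(\beta t)}\le\beta\sqrt{\psi(t)}+\sqrt{\psi(\beta)},\qquad t>0.$$

If $t\le1$, then $t\le\beta t\le\beta$, and convexity gives $\psi(\beta t)\le\max\{\psi(t),\psi(\beta)\}$. For $t>1$, consider $h(u)=\sqrt{\psi(1+u)}$ with $u\ge0$. By (7), $h'$ is nonincreasing. So $h$ is concave with $h(0)=0$, and therefore

$$h\big(\beta(t-1)+(\beta-1)\big)\le\beta h(t-1)+h(\beta-1).$$

This is the required inequality. □

All seven functions satisfy $\psi'(t)\le t$ for $t\ge1$, so $\psi(\beta)\le\frac12\beta^2$. Also, (C2) and $\beta-1\le\beta\theta$ give $\psi(\beta)\le\frac12\psi''(1)\beta^2\theta^2$. Hence

$$M\le\frac{\Big(\sqrt\tau+\sqrt n\,\min\big\{1,\ \theta\sqrt{\psi''(1)}\big\}\Big)^2}{1-\theta}.\tag{9}$$

### 6.2 Complexity results

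Large-update methods have $\tau=O(n)$ and $\theta=\Theta(1)$. Small-update methods have $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$.

**Theorem 6.2** *Let $n\ge2$, $\tau\ge1$ and $\varepsilon\le n/2$, and let $\theta$ be bounded away from 1. For $\psi=\psi_i$, the number of inner iterations is $O(C\log\frac n\varepsilon)$, with $C$ as in Table 2. The implied constants do not depend on $q$.*

| $i$ | $\gamma$ | $1/\kappa$ | $C$, small update | $C$, large update |
|---|---|---|---|---|
| 1 | $1$ | $40$ | $\sqrt n$ | $n$ |
| 2 | $\frac23$ | $120$ | $\sqrt n$ | $n^{2/3}$ |
| 3 | $\frac{q+1}{2q}$ | $40q$ | $q^{3/2}\sqrt n$ | $qn^{\frac{q+1}{2q}}$ |
| 4 | $\frac{q+1}{2q}$ | $40q$ | $q\sqrt n$ | $qn^{\frac{q+1}{2q}}$ |
| 5, 6 | $\frac12$ | $40\big(1+\log(3\sqrt M)\big)^2$ | $\sqrt n$ | $\sqrt n\log^2n$ |
| 7 | $1$ | $64q$ | $q^2\sqrt n$ | $qn$ |

*Table 2: Constants and iteration bounds.*

**Proof:** We verify (ii) of Lemma 5.1 with $B=M$ and the listed $\kappa$ and $\gamma$. Let $w=\Psi(v)\in(\tau,M]$, and write $\sigma=\sigma(v)$, $T=\varrho(w)$ and $t=\rho(\sigma)\le1$.

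For $i\le6$ we have $\psi''\ge1$. So Theorem 4.2 gives

$$\sigma^2\ge\psi'(T)^2=2\int_1^T\psi'\psi''\ge2w,$$

and hence $\sigma\ge\sqrt w\ge1$. It follows that $p:=t-\psi'(t)=t+2\sigma\le3\sigma$.

*Cases $i\le4$.* For $i\le3$ we have $t^{-q}=p\le3\sigma$. For $i=4$ we have $t^{-q}=qp-(q-1)\le3q\sigma$. Using $3^{1/q}\le(3q)^{1/q}\le3$, we obtain in both cases

$$\psi''(t)\le1+9q\sigma^{1+1/q}\le10q\sigma^{1+1/q}.$$

Therefore

$$D(\sigma)\ge\frac{\sigma^{1-1/q}}{40q}\ge\frac{w^{(q-1)/(2q)}}{40q}.$$

*Cases $i=5,6$.* Here $E\le p\le3\sigma$, so $1/t\le1+\log(3\sigma)$. Thus

$$\psi''(t)\le1+3p/t^2\le10\sigma\big(1+\log(3\sigma)\big)^2.$$

The function $\sigma/(1+\log(3\sigma))^2$ increases for $\sigma\ge1$, so

$$D(\sigma)\ge\frac{\sigma}{40(1+\log(3\sigma))^2}\ge\frac{\sqrt w}{40(1+\log(3\sqrt M))^2}.$$

*Case $i=7$.* Since $\psi'\le1$, we have $T\ge1+w\ge2$. By Theorem 4.2, $\sigma\ge1-2^{-q}\ge\frac12$. Then $t^{-q}=1+2\sigma\le4\sigma$, so $\psi''(t)\le qt^{-2q}\le16q\sigma^2$. Hence $D(\sigma)\ge1/(64q)$.

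Lemmas 5.1 and 6.1 now bound the number of inner iterations by $O\big(\frac{M^\gamma}{\theta\kappa\gamma}\log\frac n\varepsilon\big)$. By (9), $M=O(n)$ for large updates and $M=O(\psi''(1))$ for small updates. For $i=1,\dots,7$, the values of $\psi_i''(1)$ are $2,4,q+1,2,4,2,q$. Substitution gives Table 2, where for $i=3$ we use $q^{(q+1)/(2q)}=O(\sqrt q)$. □

For $i=3,4$, the choice $q=1+\log n$ gives the large-update bound $O(\sqrt n\,\log n\,\log\frac n\varepsilon)$.

Table 2 yields every order of complexity in [2, Table 6]. We have not tried to match the numerical constants that [2] computes for the individual functions. Two small-update entries are slightly stronger than those in [2]: for $\psi_3$ the factor $q^2$ becomes $q^{3/2}$, and for $\psi_7$ the restriction $q\ge2$ is removed. The assumption in [2, Section 6.1] that $\tau$ is large enough to force $\delta(v)\ge1$ is also not needed.

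## 7 Concluding remarks

The general bound follows from three univariate facts: $G(t)\le G(r)$, the tangent inequality (6), and inequality (7). Each eligibility condition has a clear role in this argument. Condition (C1) separates the primal step from the dual step, and (C2) gives both (6) and (7). Condition (C3) serves only to make $D$ monotone, and (C4) only to obtain the exact constant $L$.

For a new kernel function, Lemmas 5.1 and 6.1 therefore offer a shorter route to an iteration bound. One checks (C1) and (C2), and then estimates $D(\sigma(v))$ from below with the help of Theorem 4.2. It would be interesting to see how much the same arguments shorten the analysis of complementarity problems in [3].
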